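# A Tight Lower Bound for Componentwise Interior-Point Algorithms for Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

For each even $n\ge4$ we give an explicit linear program with $n$ variables and a starting point on its central path. From this point, every algorithm that moves along combinations of the affine-scaling and centering directions needs at least $\min\{n/2,\,(t-3)\sqrt n/9\}$ iterations to attain precision $t$. Arithmetic is exact, but the coefficients of the two directions are arbitrary, and no neighborhood or potential function is imposed. Such algorithms therefore cannot improve on $O(\sqrt n\,t)$ iterations when $4\le t\le\sqrt n$. The same bound holds for the number of rounds of Newton systems in any method that forms its scalings and right-hand sides componentwise, and for this class it is tight up to a constant factor for all $t\ge4$. We also give versions for power-series methods, leverage scores, arbitrary directions within a two-sided neighborhood of the central path, and shortest-path problems.

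## 1. Introduction

Since the work of Renegar [19], the standard guarantee for an interior-point method has been $O(\sqrt n\,t)$ iterations to reduce the duality gap by a factor $2^t$ from a well-centered start. The known lower bounds fall roughly into three groups:

i) bounds for particular algorithms, such as those of Powell [18] for Karmarkar's method and of Bertsimas and Luo [4] for several potential-reduction methods;

ii) bounds for algorithms that follow the central path closely, obtained by adding redundant constraints to Klee-Minty cubes. Deza, Nematollahi and Terlaky [5] come within logarithmic factors of $\sqrt n$, and Mut and Terlaky [13] come within a factor $n^\epsilon$ of the upper bound for a predictor-corrector method; and

iii) bounds for classes of long-step algorithms, where Todd [21] and Todd and Ye [22] obtain $\Omega(n^{1/3})$.

(The examples of Allamigeon et al. [2, 3] force exponentially many iterations, but in them $t$ is exponentially large too.)

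These results leave open whether better step lengths and centering parameters could lower the exponent $1/2$. A precise form of this question is suggested by Todd's low complexity algorithm [20]. Todd recalls that projective, path-following and potential-reduction methods all search in the plane spanned by the affine-scaling and centering directions (see also den Hertog and Roos [8]). He shows that a very simple choice in this plane, with a fixed step length, already gives $O(\sqrt n\,t)$ iterations. Yet in his experiments, line searches and better choices in the same plane reduce 347 iterations to 11. How much could the best possible choices gain in the worst case?

We show that for $4\le t\le\sqrt n$ they gain only a constant factor. On our example, after any $k<n/2$ steps in these planes, the error in the objective is at least $\frac12\exp(-6k/\sqrt n)$ times its initial value. The steps may even be chosen with knowledge of the optimal solution.

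The proof applies to a much larger class, which we call componentwise methods. These solve Newton systems whose scalings and right-hand sides are arbitrary componentwise functions of the vectors computed so far. For $t\ge4$, the worst-case complexity of this class from a central start is $\Theta(\min\{n,\sqrt n\,t\})$ rounds of such systems. The example is also well conditioned. Dunagan, Spielman and Teng [6] asked whether a bound like those in iii) could hold for a well-conditioned problem.

The overall plan is that of the lower bounds of Nemirovski and Yudin [14] and Nesterov [15] for gradient methods: each iteration advances one link along a chain, and the error decays slowly along the chain. The difficulty is that a Newton system normally couples all the variables at once. We arrange that the variables not yet reached are all equal, and that this equality decouples the system. Subspaces defined by such equalities have been used to reduce the dimension of linear programs by Grohe et al. [7]. Permenter and Parrilo [17] similarly use subspaces closed under projection and squaring. We need a long chain of subspaces, each of which just fails to be closed.

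We measure complexity by $n$ and $t$, as in [20]. Our bound stops growing when $t$ reaches order $\sqrt n$, which is unavoidable for componentwise methods. It therefore does not give $\Omega(\sqrt n\,L)$ with $L$ the input length. The main theorem also assumes exact arithmetic. It does not cover algorithms that reformulate the problem, or that treat equal variables differently, such as the randomized coordinate method of Jiang, Kyng and Zöcklein [9].

Section 2 defines the class of methods and the example, and section 3 proves the bound. Section 4 treats power-series methods and leverage scores. It also shows that the example remains hard for arbitrary directions, randomized or inexact, if the trajectory stays feasible in a two-sided neighborhood of the central path and the duality gap does not increase. Section 5 gives an $\Omega(\sqrt n)$ bound for componentwise methods on shortest-path problems with unit lengths.

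## 2. The methods and the basic example

We work with the standard-form problem

$$(P)\qquad \min\ c^Tx,\quad Ax=b,\quad x\ge0,$$

where $A$ is $m\times n$ of rank $m$. Let $W$ be the null space of $A$, $v(P)$ the optimal value, and $e$ the vector of ones. The dual feasible slacks are the vectors $s\ge0$ in $c+W^\perp$. Products, quotients and powers of vectors are taken componentwise.

Suppose a pair $(x^0,s^0)$ on the central path is given. We can scale the variables so that $x^0=e$, and change the objective on the feasible region by a positive factor and an additive constant, so that

$$b=Ae,\qquad c=e. \tag{1}$$

We call a problem satisfying (1) *centered*. The initial pair is then $(e,e)$, with duality gap $n$. Let $\operatorname{gap}(x):=e^Tx-v(P)$. We say that $x$ has *precision* $t$ if it is feasible and $\operatorname{gap}(x)\le2^{-t}n$. Since $\operatorname{gap}(x)\le x^Ts$ for every dual feasible $s$, our lower bounds apply also to reducing the duality gap.

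Given $n$-vectors $d>0$ and $q$, with $D:=\operatorname{diag}(d)$, the *Newton system* is

$$u+Dw=q,\qquad u\in W,\quad w\in W^\perp. \tag{2}$$

It has a unique solution, in which $w=A^T(ADA^T)^{-1}Aq$.

**Definition.** A *componentwise method* for a centered problem keeps a list of $n$-vectors, which at first contains only $e$. Two indices are *tied* if every listed vector has the same component at both. A vector is *available* if it has equal components at tied indices. In one *round*, the method selects finitely many pairs of available vectors $d>0$ and $q$, solves (2) for each pair, and appends the solutions $u$ and $w$ to the list. Its output may be any available vector.

Equivalently, an available vector is obtained by applying one arbitrary function, component by component, to the listed vectors. This function need not be continuous or computable. It may depend on norms, lower bounds, line searches, random scalars or the optimal solution. The class contains the following methods.

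*Primal methods.* At an available $x>0$, take $d=x^2$. Then $q=-x^2$ gives the affine-scaling direction as $u$, and $q=x$ gives the centering direction. Thus one round permits any step in the span of these two directions and of all earlier ones. This includes the basic algorithm of [20] and both of its variants.

*Dual methods.* With $d=s^{-2}$, the choices $q=-e$ and $q=s^{-1}$ give the two dual directions as $w$. Multiplying (2) by $D^{-1}$ shows that the class is unchanged when $W$ and $W^\perp$ are exchanged. A lower bound for the primal objective therefore yields one for the dual objective of the exchanged problem.

*Primal-dual methods.* With $d=x/s$ and $q=\eta/s$, system (2) becomes $s\,\Delta x+x\,\Delta s=\eta$. Here $\eta$ may be the usual $\sigma\mu e-xs$ for any $\sigma$, or a right-hand side of Peng, Roos and Terlaky [16] or of Ai and Zhang [1]. A predictor-corrector iteration of the kind proposed by Mehrotra [11] takes two rounds.

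We now give the example. Let $N\ge2$, $n=2N$ and $K:=\lceil\sqrt N\rceil+1$. Problem $(P_N)$ is to minimize $e^Tx$ subject to $x\ge0$ and

$$K\sum_{l=1}^n x_l+N(x_1-x_2)=nK, \tag{3}$$

$$(N-j)(x_{2j-1}+x_{2j})-(N-j+1)(x_{2j+1}-x_{2j+2})-\sum_{l>2j}x_l=0,\qquad 1\le j<N. \tag{4}$$

The vector $e$ satisfies these equations, so $(P_N)$ is centered.

To describe $W$, call the indices $2j-1$ and $2j$ the $j$th *pair*. For $1\le j\le N$, let $f_j$ be $(1,-1)$ on pair $j$ and zero elsewhere. Let $h_0:=-e/K$. For $1\le j<N$, let $h_j$ be $0$ on the pairs before pair $j$, $1$ on pair $j$, and $-1/(N-j)$ on all later pairs.

These $2N$ vectors are mutually orthogonal. Indeed, each $h_j$ is constant on every pair. For $i<j$, the vector $h_i$ is constant on the support of $h_j$, whose components sum to zero.

The rows of $A$ are

$$a_0=Ke+Nf_1,\qquad a_j=(N-j)h_j-(N-j+1)f_{j+1}\quad(1\le j<N).$$

We have $\|f_j\|^2=2$ and, for $j\ge1$, $\|h_j\|^2=2(N-j+1)/(N-j)$. It follows that $a_j^T(h_j+f_{j+1})=0$ for all $j\ge0$. Hence $\mathbb R^n$ is the orthogonal sum of the planes

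$$E_j:=\operatorname{span}\{h_j,f_{j+1}\},\qquad 0\le j<N,$$

and

$$E_j\ \text{ is spanned by }\ h_j+f_{j+1}\in W\ \text{ and }\ a_j\in W^\perp. \tag{5}$$

The rows of $A$ are orthogonal integer vectors with entries of size $O(n)$, so its least singular value is at least one. Suppose $A$, $b$ and $c$ are each perturbed by at most $1/(4\sqrt n)$ in norm. Then the equations still have a solution within distance $2/3$ of $e$, and $c$ remains positive. Both the primal and the dual remain strictly feasible, and in this sense $(P_N)$ is well conditioned.

## 3. Analysis

We show first that after $k$ rounds on $(P_N)$ the indices beyond $2k$ are still tied. We then bound the gap of any feasible point with this property.

For $0\le k<N$, define

$$V_k:=\{v\in\mathbb R^n: v_{2k+1}=v_{2k+2}=\dots=v_n\},\qquad U_k:=V_k+\operatorname{span}\{f_{k+1}\}.$$

For $k\ge N$, set $V_k=U_k=\mathbb R^n$. Then $V_k\subseteq U_k\subseteq V_{k+1}$. The space $V_k$ is closed under products, and for $v\in V_k$ the product $vf_{k+1}$ is a multiple of $f_{k+1}$. Therefore

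$$v\in V_k,\ \ u\in U_k\quad\Longrightarrow\quad vu\in U_k. \tag{6}$$

**Lemma 1.** If $d\in V_k$ is positive and $q\in U_k$, then the solution of (2) for $(P_N)$ has $u,w\in U_k$.

**Proof.** We may assume that $k<N$. The space $V_k$ has dimension $2k+1$ and contains $h_0,\dots,h_k$ and $f_1,\dots,f_k$. Hence $U_k=E_0\oplus\dots\oplus E_k$, and (5) gives

$$U_k=(W\cap U_k)\oplus(W^\perp\cap U_k).$$

By (6), the linear map $(u,w)\mapsto u+Dw$ takes $(W\cap U_k)\times(W^\perp\cap U_k)$ into $U_k$. It is one-to-one, because solutions of (2) are unique. The two spaces have the same dimension, so the map is onto. ∎

Now $e\in V_0$, and if all listed vectors lie in $V_k$ then so do all available vectors. Lemma 1 and induction give:

$$\text{every vector available after $k$ rounds lies in } V_k. \tag{7}$$

To estimate the gap we change coordinates. For $0\le j<N$, let

$$\lambda_j:=\frac1{2(N-j)}\sum_{l>2j}x_l,\qquad z_j:=\frac{x_{2j+1}-x_{2j+2}}2,$$

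and put $z_N:=0$. The map $x\mapsto(\lambda_j,z_j)_{0\le j<N}$ is a linear bijection. For $1\le j<N$, the mean of $x$ on pair $j$ is $(N-j+1)\lambda_{j-1}-(N-j)\lambda_j$. Substituting, we find that (3) and (4) are equivalent to

$$\lambda_0+\frac{z_0}K=1,\qquad \lambda_{j-1}=\lambda_j+\frac{z_j}{N-j}\quad(1\le j<N). \tag{8}$$

When these equations hold,

$$x_{2j-1}=\lambda_{j-1}+z_j+z_{j-1},\qquad x_{2j}=\lambda_{j-1}+z_j-z_{j-1}\qquad(1\le j\le N). \tag{9}$$

For $i\ge1$, define

$$G_i(\rho):=1+\frac{i\rho}{i+\rho},$$

which is increasing for $\rho>-i$. Let $x>0$ be feasible and put $\rho_j:=z_j/\lambda_j$. All the $\lambda_j$ are positive, so (8) gives $\rho_0>-K$ and $\rho_j>-(N-j)$ for $j\ge1$. Dividing (9) by $\lambda_{j-1}$ and using (8), we obtain

$$|\rho_{N-1}|\le1,\qquad |\rho_{j-1}|\le G_{N-j}(\rho_j)\quad(1\le j<N). \tag{10}$$

The objective value is

$$e^Tx=n\lambda_0=\frac{nK}{K+\rho_0}. \tag{11}$$

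This leads us to the sequence $r_1:=1$, $r_{i+1}:=G_i(r_i)$.

**Lemma 2.** For all $i\ge1$ we have $\sqrt i\le r_i\le\sqrt i+\frac12$, and

$$\Big(1+\frac1{r_i}+\frac1i\Big)\Big(1+\frac{r_i}i\Big)\le\exp\big(2/\sqrt i\big). \tag{12}$$

**Proof.** Write $\tau=\sqrt i$. Direct calculation gives

$$G_i(\tau)=\tau+\frac1{\tau+1},\qquad G_i\big(\tau+\tfrac12\big)=\tau+\frac12+\frac1{4\tau^2+4\tau+2}.$$

The number $\sqrt{i+1}-\tau=1/(\tau+\sqrt{i+1})$ lies between $1/(4\tau^2+4\tau+2)$ and $1/(\tau+1)$. The bounds on $r_i$ now follow by induction.

With $r=r_i$, the left side of (12) equals

$$1+\frac2\tau+\frac2{\tau^2}+\frac{(r-\tau)^2}{\tau^2r}+\frac r{\tau^4}\ \le\ 1+\frac2\tau+\frac2{\tau^2}+\frac5{4\tau^3}+\frac1{2\tau^4}.$$

This is dominated term by term by the series for $\exp(2/\tau)$. ∎

By (10), every feasible $x>0$ has $|\rho_0|\le r_N<K$. Such points are dense in the feasible region. So (11) shows that this region is bounded and that $v(P_N)\ge nK/(K+r_N)$.

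Equality holds. To see this, set $z_j=r_{N-j}\lambda_j$ for $0\le j<N$ and solve (8) for the $\lambda_j$, which are positive. Then (9) gives $x_{2j}=0$ and $x_{2j-1}=2z_{j-1}>0$, a feasible point with the stated value. Using $\sqrt N\le r_N<K<\sqrt N+2$, we conclude that

$$\operatorname{gap}(e)=\frac{n\,r_N}{K+r_N}\in\Big[\frac n4,\frac n2\Big]. \tag{13}$$

**Proposition 1.** Let $0\le k<N$ and $0<\epsilon\le1$. If $x$ is feasible in $(P_N)$ and $z_k\le(1-\epsilon)\,r_{N-k}\,\lambda_k$, then

$$\operatorname{gap}(x)\ge\frac\epsilon2\,\exp\big(-4k/\sqrt N\big)\operatorname{gap}(e).$$

**Proof.** The hypothesis is preserved under convex combinations with $e$, so by continuity we may assume $x>0$. Define $\sigma_{N-k}:=(1-\epsilon)r_{N-k}$ and $\sigma_{i+1}:=G_i(\sigma_i)$ for $N-k\le i<N$. Then $0\le\sigma_i<r_i$, and (10) gives $\rho_0\le\sigma_N$.

Let $\epsilon_i:=(r_i-\sigma_i)/r_i$, so that $\epsilon_{N-k}=\epsilon$. By (11) and (13),

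$$\operatorname{gap}(x)\ge\frac{nK}{K+\sigma_N}-\frac{nK}{K+r_N}=\frac K{K+\sigma_N}\,\epsilon_N\operatorname{gap}(e)\ge\frac{\epsilon_N}2\operatorname{gap}(e).$$

From the definition of $G_i$,

$$r_{i+1}-\sigma_{i+1}=\frac{r_i-\sigma_i}{(1+r_i/i)(1+\sigma_i/i)},\qquad r_{i+1}\Big(1+\frac{r_i}i\Big)=r_i\Big(1+\frac1{r_i}+\frac1i\Big).$$

Hence, by (12),

$$\epsilon_{i+1}=\frac{\epsilon_i}{(1+1/r_i+1/i)(1+\sigma_i/i)}\ge\epsilon_i\exp\big(-2/\sqrt i\big).$$

It remains to show that $\sum_{i=N-k}^{N-1}i^{-1/2}\le2k/\sqrt N$. These are the $k$ smallest terms of the sum from $1$ to $N-1$, so it suffices to treat $k=N-1$. With $\tau=\sqrt{N-1}\ge1$, that sum is at most

$$2\tau-1\le\frac{2\tau^2}{\tau+1/2}\le\frac{2(N-1)}{\sqrt N}.\qquad∎$$

For $k<N$, a point of $V_k$ has $z_k=0$, so Proposition 1 applies to it with $\epsilon=1$. Before collecting the results, we record the matching upper bound.

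**Proposition 2.** For every centered problem and every $t\ge1$, some componentwise method attains precision $t$ in $O(\min\{n,\sqrt n\,t\})$ rounds.

**Proof.** Theorem 1 of [20] implies that Todd's basic algorithm, started from a central pair with duality gap one, has objective error at most $2^{-t}$ after $O(\sqrt n\,t)$ iterations. It requires a nonempty bounded optimal set, which holds here because $c>0$. Applying it with objective $e/n$ gives one of the two bounds.

For the other, suppose that some system (2) with available data has a solution that is not available. Solving it increases the number of classes of tied indices. After at most $n-1$ such rounds, no system of this kind remains. All iterates of Todd's algorithm are then available. ∎

The second method is not an efficient algorithm. It shows only that no lower bound for this class can exceed $n$.

Combining (7), (13) and the two propositions, and using $4\sqrt2<6$ and $(\ln2)/6>1/9$, we have proved the following.

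**Theorem 1.** Let $n=2N\ge4$, and apply any componentwise method to $(P_N)$. Every feasible $x$ available after $k<n/2$ rounds satisfies

$$\operatorname{gap}(x)\ \ge\ \tfrac12\exp\big(-6k/\sqrt n\big)\operatorname{gap}(e)\ \ge\ \tfrac n8\exp\big(-6k/\sqrt n\big).$$

Hence the number of rounds needed to attain precision $t$ is at least

$$\min\Big\{\frac n2,\ \frac{(t-3)\sqrt n}9\Big\}. \tag{14}$$

In particular, (14) bounds the number of iterations of every algorithm that starts at $e$ and moves along combinations of the affine-scaling and centering directions. For even $n\ge4$ and $t\ge4$, the worst-case number of rounds needed by the best componentwise method on centered problems is $\Theta(\min\{n,\sqrt n\,t\})$.

## 4. Refinements

There are three natural ways to try to escape Theorem 1. One can extract more from each factorization, supply the method with more information, or use directions that break ties. We consider these in turn.

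### Power series

Methods such as that of Monteiro, Adler and Resende [12] expand a curve of feasible pairs through the current pair $(x,s)>0$. The curve is defined by

$$x(\theta)s(\theta)=xs+\sum_{l\ge1}\theta^l\eta^{(l)}.$$

Its Taylor coefficients $x^{(l)}\in W$ and $s^{(l)}\in W^\perp$ satisfy

$$s\,x^{(l)}+x\,s^{(l)}=\eta^{(l)}-\sum_{a=1}^{l-1}x^{(a)}s^{(l-a)}. \tag{15}$$

An *iteration of order $p$* chooses available vectors $x>0$, $s>0$ and $\eta^{(1)},\dots,\eta^{(p)}$, and appends the coefficients with $l\le p$ to the list. It can be carried out in $p$ rounds, but it advances much less than $p$ links along our chain.

**Theorem 2.** To attain precision $t$ on $(P_N)$, the number of iterations of order $p$ must be at least the quantity (14) divided by $1+\lfloor\log_2p\rfloor$.

**Proof.** Suppose the available vectors lie in $V_k$. We show by induction on $l$ that $x^{(l)},s^{(l)}\in U_{k+j}$, where $j=\lfloor\log_2l\rfloor$. For $l=1$ this is Lemma 1.

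For $l\ge2$, each product in (15) has a factor of order at most $l/2<2^j$. That factor lies in $U_{k+j-1}\subseteq V_{k+j}$, and the other lies in $U_{k+j}$. By (6), the right side of (15) divided by $s$ lies in $U_{k+j}$. Lemma 1 with $d=x/s$ completes the induction.

Thus one iteration raises the index of $V_k$ by at most $1+\lfloor\log_2p\rfloor$. By section 3, a point of $V_k$ can have precision $t$ only if $k$ is at least (14). ∎

### Leverage scores

The *leverage scores* for $d>0$ are the diagonal entries of the orthogonal projection onto $D^{1/2}W^\perp$. Lee and Sidford [10] use such scores to reweight the barrier, and so replace $n$ by the rank of $A$ in the iteration bound, up to logarithmic factors. An *extended round* is a round that may also append the exact vector of leverage scores for each of finitely many available $d>0$.

We modify the example so that these vectors do not help. With $W$ still the null space for $(P_N)$, let $(\hat P_N)$ be the centered problem in $4N$ variables whose null space is

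$$\hat W:=\{(u+w,\ u-w): u\in W,\ w\in W^\perp\}.$$

Then $\hat W^\perp=\{(w+u,\ w-u): u\in W,\ w\in W^\perp\}$.

**Theorem 3.** Problem $(\hat P_N)$ has $n=4N$ variables and a constraint matrix of rank $n/2$, and none of its inequalities is redundant. A componentwise method needs at least $\min\{n/4,\ (t-3)\sqrt n/12\}$ extended rounds to attain precision $t$ on it.

**Proof.** The rank is $2N$ because $\dim\hat W=2N$. The feasible points are the vectors $(x+w,x-w)$ with $x$ feasible in $(P_N)$, $w\in W^\perp$ and $|w|\le x$. Such a point has objective value $2e^Tx$, so its gap is $2\operatorname{gap}(x)$.

We claim that after $k$ extended rounds every available vector has the form $(v,v)$ with $v\in V_k$. For data $(d,d)$ and $(q,q)$, the Newton system is solved by $(u,u)$ and $(w,w)$, where $u$ and $w$ solve (2) for $(P_N)$. So Lemma 1 deals with the Newton systems.

Write $\Pi_S$ for the orthogonal projection onto a subspace $S$. The leverage scores for $(d,d)$ are $(\ell,\ell)$, where $2\ell$ is the diagonal of

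$$M:=\Pi_{D^{1/2}W}+\Pi_{D^{1/2}W^\perp}.$$

Let $d\in V_k$ with $k<N$. By (5), each of $W$ and $W^\perp$ is the sum of its intersections with $U_k$ and $U_k^\perp$. The matrix $D^{1/2}$ preserves $U_k$ by (6). It acts as a scalar on $U_k^\perp$, whose vectors vanish in the first $2k$ components. Hence

$$M=I-\Pi_{U_k}+\Pi_{S_1}+\Pi_{S_2}$$

for two subspaces $S_1$ and $S_2$ of $U_k$. The diagonal of a projection is the sum of the componentwise squares of an orthonormal basis of its range. Since $U_k\subseteq V_{k+1}$, it follows that $\ell\in V_{k+1}$. This proves the claim.

By Proposition 1 and (13), the gap after $k<N$ extended rounds is at least $(n/8)\exp(-8k/\sqrt n)$. Since $(\ln 2)/8>1/12$, the stated bound follows.

Finally, with the orthogonal matrix $H:=\Pi_W-\Pi_{W^\perp}$,

$$2\Pi_{\hat W}=\begin{pmatrix}I&H\\H&I\end{pmatrix}.$$

If an entry of $H$ were $1$, the corresponding column of $I+H=2\Pi_W$ would be a nonzero nonnegative vector in $W$. This is impossible, because the feasible region of $(P_N)$ is bounded. So subtracting the $l$th column of $2\Pi_{\hat W}$ from $e$ gives a feasible point in which only the $l$th component is zero. Thus every inequality defines a facet. ∎

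### Arbitrary directions near the central path

We now drop all conditions on the directions and restrict the trajectory instead. For $\kappa\ge1$, let $\mathcal N(\kappa)$ be the set of primal-dual feasible pairs $(x,s)>0$ for $(P_N)$ with

$$\max_l x_ls_l\le\kappa\min_l x_ls_l.$$

The ratios $\rho_j$ take over the role of the ties. By (8) and (9), for feasible $x>0$ and $1\le j<N$,

$$\frac{x_{2j-1}+x_{2j}}{2\lambda_j}=1+\Big(1+\frac1{N-j}\Big)\rho_j. \tag{16}$$

In particular, $\rho_j>-1$. Define the constants

$$C:=20\kappa^2,\qquad B:=32\kappa^4(1+2C),\qquad R:=\lceil8B\rceil.$$

**Lemma 3.** Let $N$ be sufficiently large in terms of $\kappa$. If $(x,s)\in\mathcal N(\kappa)$, $R<j\le N/2$ and $\rho_j\ge C$, then $\rho_l>B$ for some $l$ with $j-R\le l\le j$.

**Proof.** Suppose not. The relations we use are homogeneous in $x$ and in $s$ separately, so we may rescale to have $\lambda_j=1$ and $e\le xs\le\kappa e$. For $j-R\le l\le j$, equation (8) gives $|\lambda_{l-1}/\lambda_l-1|\le2B/N$. For large $N$ we therefore have $\frac12\le\lambda_l\le2$ throughout this range.

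Let $\lambda_l'$ be the mean of $s$ over the indices beyond $2l$. The Cauchy-Schwarz inequality gives $\lambda_l\lambda_l'\ge1$, so $\lambda_l'\ge\frac12$ in the same range. For $l\ge1$, dual feasibility gives $(h_l+f_{l+1})^Ts=0$, that is,

$$s_{2l}-s_{2l+2}=2\lambda_l'-s_{2l-1}-s_{2l+1}. \tag{17}$$

We prove by induction on $a=0,\dots,R$ that

$$z_{j-a}\ge C+\frac a2-2\kappa\sum_{i=1}^a\frac1i,\qquad s_{2(j-a)+2}\ge\frac a2. \tag{18}$$

Since $2\kappa\sum_{i\le a}1/i\le4\kappa\sqrt a\le a/4+16\kappa^2$, the first inequality in (18) implies

$$z_{j-a}\ge4\kappa^2+a/4. \tag{19}$$

The case $a=0$ is clear. Assume (18) for some $a<R$, and let $l=j-a$. Then $x_{2l+1}\ge2z_l\ge4\kappa$. Also $x_{2l-1}\ge z_l\ge4\kappa$, by (9) and $\rho_{l-1}>-1$. Hence $s_{2l-1}$ and $s_{2l+1}$ are at most $\frac14$, and (17) gives $s_{2l}\ge(a+1)/2$. Therefore $x_{2l}\le2\kappa/(a+1)$, and by (9),

$$z_{l-1}=z_l+\lambda_{l-1}-x_{2l}\ge z_l+\frac12-\frac{2\kappa}{a+1}.$$

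This completes the induction. Now (19) gives $z_{j-R}>2B$, so $\rho_{j-R}>B$, a contradiction. ∎

**Theorem 4.** For each $\kappa\ge1$ there are $\gamma>0$ and $n_0$ such that the following holds whenever $n=2N\ge n_0$ and $t\ge5$. Every polygonal path in $\mathcal N(\kappa)$ from $(e,e)$ to a pair with $x^Ts\le2^{-t}n$, along which $x^Ts$ is nonincreasing, has at least $\gamma\min\{n,\sqrt n\,t\}$ segments.

**Proof.** Write $\mu=x^Ts/n$. By decreasing $t$ and truncating the path, we may assume that $5\le t\le\sqrt N$ and that the path ends where $\mu=2^{-t}$. Let $k:=\lfloor(t-4)\sqrt N/6\rfloor\le N/6$. At the end of the path,

$$\operatorname{gap}(x)\le2^{-t}n<\tfrac n{16}\exp\big(-4k/\sqrt N\big).$$

Proposition 1 with $\epsilon=\frac12$, together with (13), shows that $\rho_k>r_{N-k}/2$ there. For large $N$ this exceeds $C$.

At the start of the path all the $\rho_l$ vanish. So for each $1\le j\le k$ there is a first point at which $\max\{\rho_l: j\le l\le k\}=C$. Call it *mark $j$*. The marks occur in order of $j$.

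Consider the $\lfloor k/R\rfloor-1$ stretches between consecutive members of the sequence of marks $R,2R,3R,\dots$. On at most $t$ of them does $\mu$ fall by more than half. We claim that each of the others contains a breakpoint in its interior.

Suppose instead that marks $j-R$ and $j$, say $(x,s)$ and $(\tilde x,\tilde s)$, lie on one segment and that $\tilde\mu\ge\mu/2$. Their midpoint lies in $\mathcal N(\kappa)$, so $(x+\tilde x)(s+\tilde s)\le4\kappa\mu e$. Since $xs\ge(\mu/\kappa)e$ and $\tilde x\tilde s\ge(\mu/(2\kappa))e$, we get

$$\tilde x\le4\kappa^2x,\qquad x\le8\kappa^2\tilde x.$$

For $j-R\le l\le k$ we have $\rho_l\le C$, so (16) gives $\tilde\rho_l\le32\kappa^4(1+2C)=B$. But $\tilde\rho_{j'}=C$ for some $j'$ with $j\le j'\le k$. This contradicts Lemma 3 and proves the claim.

The path therefore has at least $k/R-2-t$ segments. Since $t-4\ge t/5$, this is at least $\gamma\sqrt n\,t$ for suitable $\gamma$ and large $n$. ∎

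## 5. A network example

We finish by showing that the factor $\sqrt n$ is needed even when $A$ is totally unimodular and only a crude approximation is required.

Let $N\ge2$. Take nodes $\alpha_j$ and $\beta_j$ for $0\le j\le N$, all distinct except that $\alpha_N=\beta_N$. A *long path* is a directed path of $4N$ arcs with its own internal nodes. The arcs are arranged in blocks:

- Block $0$ consists of $N$ long paths from $\beta_0$ to $\alpha_0$.
- For $1\le j\le N$, block $j$ contains the four arcs $(\alpha_j,\alpha_{j-1})$, $(\alpha_j,\beta_{j-1})$, $(\alpha_{j-1},\beta_j)$ and $(\beta_{j-1},\beta_j)$. If $j<N$, it also contains two long paths from $\beta_j$ to $\alpha_j$.

There are $n=12N^2-4N$ arcs. A constant flow on any one block $j\ge1$ is a circulation, so $e$ is a flow of value $N$ from $\beta_0$ to $\alpha_0$.

Let $(Q_N)$ be the centered problem whose matrix is the node-arc incidence matrix with one row deleted. It asks us to send $N$ units from $\beta_0$ to $\alpha_0$ along shortest paths, all arcs having length one. Here $W$ is the space of circulations and $W^\perp$ is the space of differences of node potentials.

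**Theorem 5.** If a componentwise method is applied to $(Q_N)$ for fewer than $N$ rounds, every available feasible $x$ has $e^Tx\ge2\,v(Q_N)$. Thus more than $\sqrt{n/12}$ rounds are needed to find a flow whose cost is less than twice the optimum.

**Proof.** Let $V_k'$ be the space of vectors that are constant on each block $j>k$. We show that if $d,q\in V_k'$, then the solution of (2) has $u,w\in V_{k+1}'$. We may assume that $k+1<N$.

First solve (2) on the subgraph formed by blocks $0,\dots,k+1$. This gives a circulation $u$ and a potential $\pi$ with differences $w$. Call the nodes of block $k+1$ other than $\alpha_k$ and $\beta_k$ *inner*. In the subgraph they meet only arcs of block $k+1$, on which $d$ and $q$ are constant. Both $u$ and $q$ conserve flow at the inner nodes, and hence so does $w=(q-u)/d$.

This means that the value of $\pi$ at each inner node is the average of its values at the adjacent nodes. By the maximum principle, these equations determine $\pi$ on the inner nodes from $\pi(\alpha_k)$ and $\pi(\beta_k)$. Each of $\alpha_{k+1}$ and $\beta_{k+1}$ is adjacent to both $\alpha_k$ and $\beta_k$, so the solution is the constant $(\pi(\alpha_k)+\pi(\beta_k))/2$.

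Extend $\pi$ by this constant to all remaining nodes, and set $u=q$ and $w=0$ on all remaining blocks. This solves (2) on the whole graph, and both vectors lie in $V_{k+1}'$.

By induction, a feasible $x$ available after fewer than $N$ rounds is constant on block $N$. Deleting that circulation leaves a flow of value $N$ in blocks $0,\dots,N-1$. In these blocks one can pass from a $\beta$-node to an $\alpha$-node only by a long path, so $e^Tx\ge4N^2$. On the other hand, the path $\beta_0,\beta_1,\dots,\beta_N=\alpha_N,\alpha_{N-1},\dots,\alpha_0$ has length $2N$, so $v(Q_N)\le2N^2$. ∎

We do not know whether the full bound (14), with its factor $t$, can be attained up to a constant by network problems with suitable costs.
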